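# A Double-Loop Sampler for Near-Isotropic Log-Concave Distributions: Õ(d) First-Order Queries from a Cold Start

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sampling from a log-concave distribution on $\mathbb R^d$ that may be constrained, nonsmooth and not strongly log-concave. Access is through an exact first-order oracle, which gives values and subgradients of the potential, and projections onto its domain or separating hyperplanes. Suppose the distribution is in near-isotropic position: its covariance is well conditioned and its barycenter is close to the origin. We show that an expected $d\,\mathrm{polylog}(d/\epsilon)$ queries then suffice to reach total variation error $\epsilon$, without a warm start. The dependence on $d$ is optimal up to logarithms.

The algorithm has two loops. The outer loop uses the approximate barycenter to reduce the problem to polylogarithmically many strongly log-concave ones. The inner loop solves these with a penalized kinetic dynamics, which contracts relative entropy by a constant factor, up to a small additive term, every $\tilde O(d)$ queries.

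## 1. Introduction

Consider a target $\mathrm d\mu^*\propto e^{-f}\mathrm dx$, where $f:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is closed and convex, so that constraints are part of $f$. Cutting-plane methods minimize such a function with a nearly linear number of first-order queries. We ask whether sampling from $\mu^*$ can be as cheap when no approximate sample (a *warm start*) is supplied.

Our starting point is the double-loop method of Rolland, Eftekhari, Kavis and Cevher (2020). Its inner loop runs $n$ steps of the Unadjusted Langevin Algorithm with step size $\gamma$. For $L$-smooth $f$, Durmus et al. (2019) showed that the averaged law satisfies
$$\mathrm{KL}(\bar\mu_n;\mu^*)\le \frac{W_2^2(\mu_0,\mu^*)}{2\gamma n}+Ld\gamma. \tag{1}$$
The outer loop restarts with a smaller step. To iterate (1), one must bound $W_2$ by KL. Talagrand's inequality fails for general log-concave targets, so Rolland et al. prove a substitute for it. With a Moreau–Yosida penalty, they obtain $\tilde O(d^{3.5}\epsilon^{-5})$ iterations for constrained sampling.

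This scheme loses powers of $d$ in two places. The substitute for Talagrand's inequality depends on the dimension, and the inner loop moves diffusively, with steps made short by the penalty. We keep the two loops and the penalty, and remove both losses. Our contributions are the following.

- **A nearly linear bound.** Near-isotropic log-concave distributions can be sampled with $\tilde O(d)$ first-order queries in expectation, from a cold start, with polylogarithmic dependence on $1/\epsilon$ (Theorem 11). A counting argument shows that $\Omega(d/\log d)$ queries are needed.
- **A reduction to strong log-concavity.** Suppose a log-concave target has Poincaré constant at most $\sigma^2$ and its barycenter is known to within $\sigma$. Then polylogarithmically many samples from its Gaussian reweightings, each $\tilde\Omega(\sigma^{-2})$-strongly log-concave, produce a sample from the target (Theorem 7).
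- **A kinetic counterpart of (1).** For a Gaussian restricted to a convex body, we prove an entropy descent inequality for a dynamics that can be simulated with a separation oracle (Lemma 9 and Theorem 10).

We assume the position of the target to be given. The cost of rounding an arbitrary distribution is not included.

**Road map.** Section 3 collects the tools. Section 4 presents the outer loop. Section 5 presents the inner loop and combines the two. All proofs are in the appendices.

## 2. Related work

**Unconstrained sampling.** The outer loop is built from the proximal sampler (Lee et al., 2021). Under a Poincaré inequality, the standard mixing bound for that sampler is proportional to the logarithm of the warmness of the start (Chen et al., 2022), which is typically of order $d$ for a cold start. Yuan et al. (2026) obtain accelerated rates under a Poincaré inequality from a supplied warm start, and ask how to remove it.

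OpenAI (2026) constructs estimates of a mean with almost exactly Gaussian error, for smooth near-quadratic potentials and at subpolynomial cost. We also need such an estimate. Our construction is different, needs no smoothness, and uses polylogarithmically many proximal steps. Its analysis uses the iterated Poincaré argument behind higher-order Stein kernels (Fathi, 2021). Chen and Niles-Weed (2022) studied, asymptotically, the contraction of $W_2$ under Gaussian smoothing when means agree.

**Constrained sampling.** Projection-based Langevin methods were analyzed by Bubeck et al. (2018), Brosse et al. (2017) and Rolland et al. (2020). For general near-isotropic log-concave targets, the best published cold-start bound we know is $\tilde O(d^{2.5})$ (Kook and Vempala, 2026). It uses function values only, which is a weaker oracle than ours. With the same oracle, Liu et al. (2026) simulate reflected kinetic dynamics in $\tilde O(d^2)$ queries from a warm start, using the $L^2$ theory of Eberle and Lörler. We borrow the epigraph lifting from this line of work (Kook and Vempala, 2025).

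Our inner dynamics is the Boomerang sampler (Bierkens et al., 2020), with an added radial step. Optimal transport has been used to prove accelerated entropy decay for idealized kinetic dynamics by Lu (2026); see also Monmarché and Wang (2026) and Mitra et al. (2026). Lemma 9 carries this idea to a penalized jump process whose oracle cost can be bounded away from equilibrium.

## 3. Preliminaries

The letter $C$ denotes universal constants. We write $\gamma_t=N(0,tI)$, $\mathcal L(X)$ for the law of $X$, and $\|X\|_2=(\mathbb E|X|^2)^{1/2}$. Tensors carry the Hilbert–Schmidt norm. We count oracle queries, and assume exact real arithmetic and exact draws from explicit one-dimensional densities.

### 3.1. Distances between distributions

A law $\rho$ satisfies $T_2(\kappa)$ if $W_2^2(\nu,\rho)\le2\kappa\,\mathrm{KL}(\nu;\rho)$ for all $\nu$. It satisfies $\mathrm{PI}(\kappa)$ if $\mathrm{Var}_\rho h\le\kappa\,\mathbb E_\rho|\nabla h|^2$ for all smooth $h$. A random vector $X$ is $\kappa$-subgaussian if $\mathbb Ee^{\langle\theta,X-\mathbb EX\rangle}\le e^{\kappa|\theta|^2/2}$ for all $\theta$. We use four standard facts.

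- **(P1)** $\mathrm{KL}(\rho*\gamma_t;\rho'*\gamma_t)\le W_2^2(\rho,\rho')/(2t)$. Mutual information satisfies $I(X;Y)\le\mathbb E\,\mathrm{KL}(\mathcal L(X|Y);\rho)$ for every $\rho$, with equality for $\rho=\mathcal L(X)$.
- **(P2)** Every $\kappa^{-1}$-strongly log-concave law satisfies $T_2(\kappa)$. The inequality tensorizes, and an $A$-Lipschitz map multiplies its constant by $A^2$. It implies $\mathrm{PI}(\kappa)$, and makes every 1-Lipschitz function $\kappa$-subgaussian (Gozlan and Léonard, 2010).
- **(P3)** If $X$ is $\kappa$-subgaussian, then $\|\mathbb E[X|Y]-\mathbb EX\|_2^2\le2\kappa I(X;Y)$. This follows from the Donsker–Varadhan formula (Russo and Zou, 2016).
- **(P4)** For a $C^1$ curve $(Y_\alpha)$ in $L^2$, $W_2(\mathcal L(Y_0),\mathcal L(Y_1))\le\int_0^1\|\mathbb E[\dot Y_\alpha|Y_\alpha]\|_2\,\mathrm d\alpha$ (Ambrosio et al., 2008, Theorem 8.3.1).

### 3.2. Log-concave distributions and the oracle

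For $X$ with log-concave density proportional to $e^{-f}$, the following hold.

- **(L1)** Its law satisfies $\mathrm{PI}(C\log(2d)\|\mathrm{Cov}X\|_{\rm op})$ (Klartag, 2023).
- **(L2)** $\mathbb Ef(X)\le\inf f+d$ (Bobkov and Madiman, 2011).
- **(L3)** $\Pr(|X|>u\|X\|_2)\le e^{1-u}$. If $d=1$, then $\Pr(X\ge\mathbb EX)\ge1/e$, the density is at most $(\mathrm{Var}X)^{-1/2}$, and $\|X\|_2\le C\,\mathbb E|X|$ (Lovász and Vempala, 2007).

A *separation oracle* for a convex set $\Omega$, queried at $x$, either certifies $x\in\Omega$ or returns $w\ne0$ with $\langle w,z-x\rangle\le0$ for all $z\in\Omega$. One projection implements it. A *first-order oracle* for $f$ returns either the finite value $f(x)$ with a subgradient, or such a $w$ for $\operatorname{dom}f$. Oracles are deterministic and measurable.

**Assumption 1.** We know numbers $\sigma\ge r>0$ and $\beta\ge d$ such that:

1. $\mathbb E_{\mu^*}\langle X,\theta\rangle^2\le\sigma^2$ for every unit vector $\theta$;
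2. $f\le\inf f+\beta$ on $B(0,r)$.

We call $\mu^*$ *near-isotropic* if $I\preceq\mathrm{Cov}(\mu^*)\preceq CI$ and its barycenter has norm at most $1/8$. Assumption 1 then holds with $r=1/8$, $\beta=10d$ and $\sigma=O(1)$; see Appendix G.

### 3.3. The proximal sampler

For a log-concave density $\pi$, let $Q_t(y)$ be the law with density proportional to $\pi(x)e^{-|x-y|^2/(2t)}$. It satisfies $T_2(t)$, and $(\pi*\gamma_t)Q_t=\pi$. The proximal kernel $P_t$ draws an *increment* $\xi\sim\gamma_t$ and moves from $x$ to a sample of $Q_t(x+\xi)$. It is reversible for $\pi$.

We call a kernel $K$ *nonexpansive* if $W_2(K(x),K(x'))\le|x-x'|$.

**Lemma 2.**

1. $Q_t$ is nonexpansive.
2. If $\pi$ satisfies $\mathrm{PI}(1)$, then $P_t$ has norm at most $1/t$ on mean-zero functions in $L^2(\pi)$.
3. Let $K$ be nonexpansive, and let every $K(x)$ satisfy $T_2(b)$. If $\rho$ satisfies $T_2(a)$, then $\rho K$ satisfies $T_2(a+b)$. If $\rho$ satisfies $\mathrm{PI}(a)$, then $\rho K$ satisfies $\mathrm{PI}(a+b)$.

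These facts are known; Appendix A recalls the proofs.

## 4. The outer loop for general log-concave targets

In Sections 4.1 and 4.2, $\pi$ is a log-concave density satisfying $\mathrm{PI}(1)$, with barycenter $m$.

### 4.1. The recentring algorithm

A chain started cold can drift into an exponential tail of $\pi$, from which its mean returns slowly. We would like to subtract an estimate of that mean. A few samples estimate it with an error of norm about $\sqrt d$, which is too large to ignore. The error is harmless, however, if it is Gaussian with known covariance, because it can then serve as the increment of a proximal step. The following weights make it so.

**Lemma 3.** For every $k\ge2$ there are explicit reals $a_1,\dots,a_k,c_1,\dots,c_k$ in $[-2k^2,2k^2]$ such that $\sum_i|a_i-c_i|\le4k^2$ and
$$\sum_i(a_i-c_i)=1,\qquad \sum_i(a_i^j-c_i^j)=0\quad(2\le j\le k).$$

Fix $k\ge2$ with $2^k\ge d$, and set
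$$n=k^2,\quad s=32k,\quad \bar\kappa=4000k^8,\quad t=10^4k^4\bar\kappa,\quad S=t+ns\sum_ic_i^2,\quad S'=16kS.$$

> **Algorithm 1 (outer loop).** Set $x_0=0$. For $j=0,\dots,k$:
>
> 1. Run $k+1$ independent $P_s$-chains for $2n$ steps from $x_j$. For $i=0,\dots,k$, let $X_i$ be the endpoint of chain $i$, and let $\Xi_i$ be the sum of its last $n$ increments.
> 2. Set $F=\sum_{i=1}^k\big[c_i\Xi_i+(a_i-c_i)X_i\big]$ and $Z=X_0-F$.
> 3. Draw $\xi\sim\gamma_t$, and then $x_{j+1}\sim Q_S(Z+\xi)$.
>
> Return the result of $k+1$ steps of $P_{S'}$ from $x_{k+1}$.

Whatever $x_j$ is, $Z$ has conditional mean zero.

### 4.2. A substitute for Talagrand's inequality

The first lemma says that Gaussian smoothing contracts everything except the difference of means. Its constants do not depend on $d$.

**Lemma 4 (smoothing).** Let $\rho$ and $\nu$ satisfy $T_2(\kappa)$ and have the same mean. Then for every $u>0$,
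$$W_2(\nu*\gamma_u,\rho*\gamma_u)\le5\sqrt{\kappa/u}\;W_2(\nu,\rho).$$

The target need not satisfy $T_2$, but a chain run for finitely many steps from a point does. The next lemma shows that most starting points give a law very close to $\pi$. Define the 1-Lipschitz function
$$\mathcal E(x)=W_2(\delta_xP_s^n,\pi).$$

**Lemma 5 (typical starts).** $\|\mathcal E\|_{L^2(\pi)}\le10\sqrt d\,2^{-k}$.

Let $F^*$ and $Z^*$ be defined like $F$ and $Z$, but with the chains started from independent samples of $\pi$.

**Lemma 6 (Gaussian mean estimate).** $W_2\big(\mathcal L(F^*)*\gamma_t,\,N(m,SI)\big)\le Ck^6\sqrt d\,2^{-k}$.

### 4.3. Convergence analysis of the outer loop

**Theorem 7 (reduction to strong log-concavity).** Let $\pi$ be a log-concave density on $\mathbb R^d$ satisfying $\mathrm{PI}(\sigma^2)$, whose barycenter has norm at most $\sigma$. Let $\epsilon\in(0,1/2)$ and $k=\lceil C\log(2d/\epsilon)\rceil$. Run Algorithm 1 with lengths measured in units of $\sigma$. Then:

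- its output is within total variation $\epsilon$ of $\pi$;
- it draws $O(k^4)$ samples from laws $Q_u(y)$, all with $\sigma^2\le u\le Ck^{13}\sigma^2$;
- with probability at least $1-\epsilon$, all the centres satisfy $|y|\le k^C\sigma\sqrt d$.

**Why the weights work.** Let $\Lambda$ be the cumulant generating function of $\pi$. At stationarity, the cumulant generating function of $c\,\Xi+(a-c)X$ is almost exactly a known quadratic plus $\Lambda(a\theta)-\Lambda(c\theta)$. The minus sign comes from recording the increments. Linear combinations of independent samples alone could not cancel even cumulants.

**Other oracles.** Theorem 7 does not depend on how $Q_u(y)$ is sampled. For example, if the potential is $L$-smooth, each subproblem has condition number $1+\tilde O(L\sigma^2)$.

## 5. The inner loop for constrained sampling

After lifting to the epigraph and rescaling, each subproblem has the form
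$$q\propto e^{-U}1_\Omega,\qquad U(x)=\tfrac12|x|^2+\langle b,x\rangle .$$

**Assumption 8.** The set $\Omega$ is a convex body. We know $N\ge d$ and $r\le1$ such that $B(0,r)\subset\Omega\subset B(0,\sqrt N)$ and $-\langle b,x\rangle\le N$ on $\Omega$.

### 5.1. The kinetic algorithm

Let $\|x\|_\Omega=\inf\{u>0:x\in u\Omega\}$. For a target accuracy $\epsilon$, set
$$\lambda=404N,\quad V(x)=\lambda(\|x\|_\Omega-1)_+,\quad \tilde q\propto e^{-U-V},\quad \Gamma=\lambda/r,\quad \ell=\log(\Gamma/\epsilon).$$
The penalty $V$ is convex and $\Gamma$-Lipschitz. Conditioning $\tilde q$ on $\Omega$ gives exactly $q$, so the penalty does not have to stiffen as $\epsilon\to0$.

Let $\delta=(\epsilon/\Gamma)^C$. We compute an approximate subgradient $g$ of $V$ as follows. If the oracle accepts $x$, put $g(x)=0$. Otherwise, use bisection to find $u\ge1$ such that $x/u$ is rejected and $u\ge\|x\|_\Omega-\delta^2/\lambda$. With $w$ the vector returned at $x/u$, put $g(x)=\lambda uw/\langle w,x\rangle$. Then $|g|\le\Gamma$, and
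$$g(x)\neq0\ \Longrightarrow\ \langle g(x),z\rangle\le\lambda\le\langle g(x),x\rangle\quad\text{for all }z\in\Omega, \tag{2}$$
$$V(x')\ge V(x)+\langle g(x),x'-x\rangle-\delta^2\quad\text{for all }x,x'. \tag{3}$$

> **Algorithm 2 (inner loop).** Draw $x$ uniformly from $B(0,r)$. Perform $C\ell^2$ rounds of the following two steps.
>
> 1. *Flight.* Draw $p\sim\gamma_1$ and an exponential duration of mean 2. For that duration, follow $\dot x=p$, $\dot p=-x-b$. At rate $\langle p,g(x)\rangle_+$, reflect $p$ in the hyperplane orthogonal to $g(x)$.
> 2. *Radial step.* Replace $x$ by $ux$, where $u>0$ has density proportional to $u^{d-1}e^{-U(ux)-V(ux)}$.
>
> Return $x$ if the oracle accepts it. Otherwise start again.

Appendix F explains how to carry out both steps with few queries.

### 5.2. Convergence analysis of the inner loop

Let $g_0$ be a measurable exact subgradient of $V$, and let $g'=g_0-g$. An *ideal round* also reflects $p$ orthogonally to $g'(x)$, at rate $\langle p,g'(x)\rangle_+$. These extra reflections are used only in the analysis, and are very unlikely to occur.

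**Lemma 9 (descent inequality).** Under Assumption 8, the ideal round preserves $\tilde q$. Suppose $\rho_0\le M\tilde q$ with $\log M\le CN\ell$, and the exponent defining $\delta$ is large enough. Then the law $\rho_1$ after one ideal round satisfies
$$\mathrm{KL}(\rho_1;\tilde q)\le\tfrac56\,\mathrm{KL}(\rho_0;\tilde q)+\tfrac1{75}.$$

**Theorem 10 (complexity of the inner loop).** Under Assumption 8, for $\epsilon\in(0,1/2)$, one can sample within total variation $\epsilon$ of $q$ using an expected $(N/r)\,\ell^C$ separation queries.

**Cold starts.** The lemma allows $M$ to be exponentially large. It brings the entropy down to a constant in $O(\log\log M)$ rounds, whereas an $L^2$ bound would need $O(\log M)$ rounds.

**Radial step.** A reflection always pushes towards $\Omega$, and only this sign enters the proof. The price is that the flight gives no control of the penalty energy $\mathbb EV$. The radial step dissipates that part.

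### 5.3. The two loops together

**Theorem 11 (main theorem).** Let $\mu^*$ be log-concave and satisfy Assumption 1, and let $\epsilon\in(0,1/2)$. There is an algorithm that, given only $\sigma,r,\beta,\epsilon$ and a first-order oracle, returns a point whose law is within total variation $\epsilon$ of $\mu^*$. Its expected number of queries is at most
$$C\,\frac{\beta\sigma}{r}\,\log^C\!\Big(\frac{2\beta\sigma}{r\epsilon}\Big).$$
For near-isotropic $\mu^*$, this is $d\,\mathrm{polylog}(d/\epsilon)$.

**Proposition 12 (lower bound).** For $r=1$, $\sigma=2$, $\beta=d$ and $\epsilon=1/10$, every algorithm needs $\Omega(d/\log d)$ queries in expectation on some instance. This holds already for uniform distributions on boxes that are near-isotropic after a fixed rescaling.

**Rate comparison.** For the uniform distribution on a body with $B(0,r)\subset\Omega\subset B(0,D)$, Theorem 11 gives $\tilde O(dD/r)$ projections. Table 1 compares it with earlier bounds.

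| Method | Oracle | Start | Queries |
|---|---|---|---|
| Bubeck et al. (2018) | gradient, projection | cold | $d^{12}\epsilon^{-12}$ |
| Brosse et al. (2017) | gradient, projection | cold | $d^{5}\epsilon^{-6}$ |
| Rolland et al. (2020) | gradient, projection | cold | $d^{3.5}\epsilon^{-5}$ |
| Kook and Vempala (2026) | values | cold | $d^{2.5}$ |
| Liu et al. (2026) | values | warm | $d^{2}$ |
| **Theorem 11** | first-order | cold | $d$ |

*Table 1. Queries for total variation error $\epsilon$, up to logarithms. The first three rows are as reported by Rolland et al., with the radii and smoothness treated as constants. The last three are for near-isotropic targets.*

## 6. Conclusion

In near-isotropic position, the first-order complexity of log-concave sampling is $\tilde\Theta(d)$, with no need for smoothness, strong convexity or a warm start. The powers of the logarithm in our bound are large and we have not optimized them, so the result is not a claim of practical efficiency. We also leave open the best dependence on $\sigma/r$.

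## A. Proofs of Lemmas 2 and 3

**Proof of Lemma 2.** (1) Let $D=W_2(Q_t(y),Q_t(y'))$, and let $m_y,m_{y'}$ be the two means. The sum of the two relative entropies between these laws equals $\langle y-y',m_y-m_{y'}\rangle/t\le|y-y'|D/t$. By $T_2(t)$, the sum is at least $D^2/t$.

(2) Let $Ah(x)=\mathbb Eh(x+\xi)$, viewed as a map from $L^2(\pi*\gamma_t)$ to $L^2(\pi)$. Then $P_t=AA^*$. Gaussian integration by parts gives $|\nabla Ah(x)|^2\le\mathrm{Var}\,h(x+\xi)/t$. Hence $\mathrm{Var}_\pi Ah\le\mathrm{Var}_{\pi*\gamma_t}(h)/t$.

(3) Given $\nu\ll\rho K$, form the joint law $\frac{\mathrm d\nu}{\mathrm d\rho K}(y)\rho(\mathrm dx)K(x,\mathrm dy)$, and let $\nu_1$ be its first marginal. The chain rule gives $\mathrm{KL}(\nu;\rho K)=k_1+k_2$, where $k_1=\mathrm{KL}(\nu_1;\rho)$ and $k_2$ is the conditional part. Therefore
$$W_2(\nu,\rho K)\le W_2(\nu,\nu_1K)+W_2(\nu_1,\rho)\le\sqrt{2bk_2}+\sqrt{2ak_1}\le\sqrt{2(a+b)(k_1+k_2)}.$$
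For PI, use the law of total variance together with $|\nabla Kh|^2\le K|\nabla h|^2$, which follows from nonexpansiveness. ∎

**Proof of Lemma 3.** Let $T$ be the monic Chebyshev polynomial of degree $k$. Put $\eta=1/(2k^2)$ and $Dh(x)=(h(x)-h(0))/x$. Markov's inequality gives $\|Dh\|\le k^2\|h\|$ in the supremum norm on $[-1,1]$, for polynomials of degree at most $k$. So the monic polynomial
$$\tilde T=\sum_{j=0}^k\frac{(-\eta)^j}{j!}D^jT$$
satisfies $\|\tilde T-T\|\le(e^{1/2}-1)\|T\|<\|T\|$. Each of the $k$ intervals between consecutive extrema of $T$ on $[-1,1]$ therefore contains one root $\tilde a_i$ of $\tilde T$ and one root $\tilde c_i$ of $T$. In particular $\sum_i|\tilde a_i-\tilde c_i|\le2$.

Since $\tilde T$ is the polynomial part of $T(x)e^{-\eta/x}$, as $x\to\infty$ we have
$$-\sum_{j\ge1}\frac{\sum_i(\tilde a_i^j-\tilde c_i^j)}{jx^j}=\log\frac{\tilde T(x)}{T(x)}=-\frac\eta x+O(x^{-k-1}).$$
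Take $a_i=\tilde a_i/\eta$ and $c_i=\tilde c_i/\eta$. ∎

## B. Proofs of Lemmas 4 and 5

**Proof of Lemma 4.** Couple $X\sim\rho$ and $X+\Delta\sim\nu$ optimally, and let $D=\|\Delta\|_2$. Then $\Delta$ is centered, and it is $4\kappa$-subgaussian by Cauchy–Schwarz. With independent standard Gaussians $G,G'$, define
$$Y_\alpha=X+\alpha\Delta+\sqrt u\,G,\qquad R=\Delta+2\sqrt\kappa\,G'.$$
Data processing and (P1) give $I(X;R)\le I(\Delta;R)\le D^2/(8\kappa)$. By $T_2(\kappa)$, we get $\mathbb EW_2^2(\mathcal L(X|R),\rho)\le D^2/4$. For $\alpha\in[0,1]$, the triangle inequality then gives
$$\mathbb EW_2^2(\mathcal L(X+\alpha\Delta|R),\rho)\le9D^2/4.$$
By (P1), $I(R;Y_\alpha)\le9D^2/(8u)$.

The vector $R$ is centered and $8\kappa$-subgaussian, and $\mathbb E[R|Y_\alpha]=\mathbb E[\Delta|Y_\alpha]$. So (P3) gives $\|\mathbb E[\Delta|Y_\alpha]\|_2^2\le18\kappa D^2/u$. Now apply (P4). ∎

**Proof of Lemma 5.** We first construct a law $\tilde\pi$ satisfying $T_2(8k)$ with
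$$W_2(\tilde\pi,\pi)\le2\sqrt d\,e^{-k}. \tag{4}$$

For small $\alpha>0$, let $\nu=\pi*\gamma_\alpha=e^{-\Psi}$. It satisfies $\mathrm{PI}(c)$ with $c=1+\alpha$. The function $\Psi$ is convex. Its derivatives of order at least two are bounded, because they are given by cumulants of the uniformly subgaussian laws $Q_\alpha(y)$.

Write $H=\nabla^2\Psi$. For a bounded smooth vector field $w$ with bounded derivatives, put
$$\mathcal D(w)=\int\big(\|\nabla w\|^2+\langle Hw,w\rangle\big)\,\mathrm d\nu.$$
Let $h=\operatorname{div}w-\langle\nabla\Psi,w\rangle$. Integration by parts gives Bochner's identity
$$\int h^2\,\mathrm d\nu=\int\big(\operatorname{tr}[(\nabla w)^2]+\langle Hw,w\rangle\big)\,\mathrm d\nu\le\mathcal D(w).$$
For a unit vector $\theta$, we have $\int\langle w,\theta\rangle\mathrm d\nu=-\mathrm{Cov}_\nu(\langle x,\theta\rangle,h)$. Hence $|\int w\,\mathrm d\nu|^2\le c\,\mathcal D(w)$. Adding the Poincaré inequality yields
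$$\int|w|^2\,\mathrm d\nu\le2c\,\mathcal D(w). \tag{5}$$

Let $X_u^x$ solve $\mathrm dX=-\nabla\Psi(X)\mathrm du+\sqrt2\,\mathrm dB$ from $x$. Put $J_u=\partial_xX_u^x$ and $M_u(x)=\mathbb EJ_u^\top J_u$. The matrix $M_u$ is smooth in $x$ with bounded derivatives, and it solves
$$\partial_uM=(\Delta-\nabla\Psi\cdot\nabla)M-HM-MH,\qquad M_0=I.$$
Applying (5) to its columns gives $\partial_u\int\|M_u\|^2\mathrm d\nu\le-c^{-1}\int\|M_u\|^2\mathrm d\nu$. Hence $\int\operatorname{tr}M_u\,\mathrm d\nu\le de^{-u/(2c)}$.

The Poincaré inequality in $x$, for a fixed Brownian path, now gives
$$\iint\mathbb E|X_u^x-X_u^{x'}|^2\,\nu(\mathrm dx)\nu(\mathrm dx')\le2cd\,e^{-u/(2c)}.$$
So $W_2^2(\mathcal L(X_u^x),\nu)$ obeys the same bound for some $x$. Since $\Psi$ is convex, $\mathcal L(X_u^x)$ satisfies $T_2(2u)$, by the local log-Sobolev inequality (Bakry et al., 2014). Taking $u=4k$ and $\alpha$ small proves (4).

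Now let $(Y_j)$ be a stationary $P_s$-chain, and put $e_j^2=\mathbb EW_2^2(\mathcal L(Y_j|Y_0),\pi)$. Draw $\tilde Y\sim\tilde\pi$ from $Y_{j+1}$ through an optimal coupling. Data processing and (P1) give $I(Y_0;\tilde Y)\le e_j^2/(2s)$. By $T_2(8k)$ and $s=32k$,
$$\mathbb EW_2^2(\mathcal L(\tilde Y|Y_0),\tilde\pi)\le e_j^2/4.$$
Using (4) twice, we obtain $e_{j+1}\le e_j/2+4\sqrt d\,e^{-k}$. Since $e_0\le\sqrt{2d}$ and $n\ge k$, the lemma follows. ∎

## C. Proof of Lemma 6

Translating $\pi$ translates $F^*$ by the same vector, so assume $m=0$. Put $v=S-t=ns\sum_ic_i^2$.

**Step 1: functional inequalities.** In the last $n$ steps, the pair (sum of increments, position) evolves by two nonexpansive kernels. The first adds $(\xi,\xi)$ and satisfies $T_2(2s)$. The second applies $Q_s$ to the position and satisfies $T_2(s)$.

By Lemma 2, $(\Xi_i,X_i)$ satisfies $T_2(5ns)$ from a deterministic start, and $\mathrm{PI}(1+3ns)$ at stationarity. The linear maps defining $F$ and $Z$ have squared norm at most $21k^5$. Therefore
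$$\mathcal L(Z|x_j)\ \text{satisfies}\ T_2(\bar\kappa),\qquad \mathcal L(F^*)\ \text{satisfies}\ \mathrm{PI}(\bar\kappa). \tag{6}$$

**Step 2: cumulants.** Fix a unit vector $\theta$. Let $\zeta(x)=\langle\theta,x\rangle$ and $M(z)=\mathbb E_\pi e^{z\zeta}$, for complex $z$. Applying PI to $|\zeta|^j$, and then Cauchy–Schwarz, gives $\mathbb E\zeta^{2j}\le(1+j^2)\mathbb E\zeta^{2j-2}$. Hence
$$\|e^{z\zeta}-1\|_{L^2(\pi)}\le\sum_{j\ge1}(2e|z|)^j\le\tfrac14\qquad(|z|\le1/30). \tag{7}$$

For $\xi\sim\gamma_s$, define
$$A_zh(x)=\mathbb E\big[e^{z\zeta(\xi)-sz^2/2}\,Q_sh(x+\xi)\big].$$
Then $A_0=P_s$ and $A_z1=1$. Cauchy–Schwarz gives $\|A_z-A_0\|\le(e^{s|z|^2}-1)^{1/2}$ on $L^2(\pi)$. By Lemma 2, $A_z$ therefore contracts standard deviations by a factor $1/2$ when $|z|\le1/(6\sqrt s)$.

At stationarity, given the next state $x'$, the point $x+\xi$ has law $N(x',sI)$. It follows that $\mathbb E_\pi[e^{z\zeta}A_zh]=\mathbb E_\pi[e^{z\zeta}h]$. Take $h=e^{w\zeta}$. By (7), the covariance of $e^{z\zeta}$ and $A_z^nh$ satisfies
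$$\big|M(z+w)-M(z)\,\mathbb E_\pi A_z^nh\big|\le2^{-n}/16 .$$
Thus, for a stationary chain and $|z|,|w|,|z+w|\le1/(6\sqrt s)$,
$$\mathbb Ee^{z\zeta(\Xi_i)+w\zeta(X_i)}=e^{nsz^2/2}\,\mathbb E_\pi A_z^nh=e^{nsz^2/2}\frac{M(z+w)}{M(z)}(1+\vartheta),\qquad|\vartheta|\le2^{-n}/12.$$

Let $\varrho=1/(24k^2\sqrt s)$. Multiplying over the independent chains, we obtain for $|z|\le\varrho$
$$\log\mathbb Ee^{z\zeta(F^*)}=\frac{vz^2}2+\sum_i\big[\log M(a_iz)-\log M(c_iz)\big]+R(z),\qquad|R(z)|\le k2^{-n}.$$
By Lemma 3, the sum has no Taylor terms of orders $2,\dots,k$.

Let $\Delta_j$ be the $j$-th cumulant tensor of $F^*$ minus that of $\gamma_v$. Cauchy's estimate bounds $\Delta_j(\theta,\dots,\theta)$ for all unit $\theta$. By Banach's theorem on symmetric multilinear forms, each entry of $\Delta_j$ obeys the same bound. So
$$\|\Delta_j\|\le d^{j/2}j!\,\varrho^{-j}k2^{-n}\qquad(2\le j\le k). \tag{8}$$

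**Step 3: from cumulants to $W_2$.** Let $Y_\alpha=\alpha F^*+\sqrt{t_\alpha}\,G$, where $t_\alpha=t+v(1-\alpha^2)$ and $G$ is an independent standard Gaussian. For a smooth compactly supported vector field $\phi$, put $\psi(z)=\mathbb E\phi(\alpha z+\sqrt{t_\alpha}G)$. Gaussian integration by parts gives
$$\mathbb E\langle\dot Y_\alpha,\phi(Y_\alpha)\rangle=\mathbb E\big[\langle F^*,\psi(F^*)\rangle-v\operatorname{div}\psi(F^*)\big]. \tag{9}$$
Bessel's inequality for Hermite polynomials gives
$$\|\nabla^j\psi(F^*)\|_2^2\le j!\,t^{-j}\|\phi(Y_\alpha)\|_2^2.$$

Let $h$ be the polynomial field of degree less than $k$ with $\mathbb E\nabla^jh(F^*)=\mathbb E\nabla^j\psi(F^*)$ for $0\le j<k$. It exists because these equations are triangular. Applying PI from (6) $k$ times gives
$$\|(\psi-h)(F^*)\|_2\le\bar\kappa^{k/2}\|\nabla^k\psi(F^*)\|_2.$$
Let $\Lambda_F$ be the cumulant generating function of $F^*$. Differentiating the identity $\mathbb E[F^*e^{\langle y,F^*\rangle}]=\nabla\Lambda_F(y)\,\mathbb Ee^{\langle y,F^*\rangle}$ at $y=0$ expresses $\mathbb E\langle F^*,h(F^*)\rangle$ through cumulants. It shows that (9) equals
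$$\sum_{j=1}^{k-1}\frac{\langle\Delta_{j+1},\mathbb E\nabla^j\psi(F^*)\rangle}{j!}+\mathbb E\langle F^*,(\psi-h)(F^*)\rangle .$$

Since $\|F^*\|_2^2\le d\bar\kappa$, duality yields
$$\|\mathbb E[\dot Y_\alpha|Y_\alpha]\|_2\le\sum_{j=1}^{k-1}\frac{\|\Delta_{j+1}\|}{\sqrt{j!\,t^j}}+\sqrt{d\bar\kappa}\Big(\frac{k\bar\kappa}t\Big)^{k/2}\le\frac{k^3d^{k/2}2^{-n}}{\varrho}+\sqrt{d\bar\kappa}\,2^{-k}.$$
The last step uses (8), $t\varrho^2\ge k$ and $t\ge4k\bar\kappa$. Finally, $d^{k/2}2^{-n}\le2^{-k}$, and (P4) concludes. ∎

## D. Proof of Theorem 7

Scale so that $\sigma=1$. Let $Z^x$ denote $Z$ given $x_j=x$, and let $R(x)$ be the conditional law of $x_{j+1}$. By (6) and Lemma 2, $R(x)$ satisfies $T_2(3S)$.

**One recentring step.** After its first $n$ steps, couple each chain optimally with a stationary chain. Afterwards, use common increments and optimal couplings of $Q_s$. Lemmas 2 and 3 give
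$$W_2(\mathcal L(Z^x),\mathcal L(Z^*))\le5k^2\mathcal E(x).$$
By Lemma 5, there is a point $x^\circ$ with $\mathcal E(x^\circ)\le10\sqrt d\,2^{-k}$. Both $Z^x$ and $Z^{x^\circ}$ are centered and satisfy $T_2(\bar\kappa)$. Lemma 4 and the choice of $t$ give
$$W_2\big(\mathcal L(Z^x)*\gamma_t,\mathcal L(Z^{x^\circ})*\gamma_t\big)\le\tfrac14\big(\mathcal E(x)+\mathcal E(x^\circ)\big).$$
Replacing $Z^{x^\circ}$ by $Z^*$ costs at most $5k^2\mathcal E(x^\circ)$. By Lemma 6, $\mathcal L(Z^*)*\gamma_t$ is within $|m|+Ck^6\sqrt d\,2^{-k}$ of $\pi*\gamma_S$. Applying the nonexpansive kernel $Q_S$, we obtain, for our choice of $k$,
$$W_2(R(x),\pi)\le\tfrac14\mathcal E(x)+\tfrac32. \tag{10}$$

**Iterating.** The function $\mathcal E$ is 1-Lipschitz, and $\mathbb E_\pi\mathcal E\le1/2$. By (10) and (P2), with conditional probability at least $1-e^{-k}$,
$$\mathcal E(x_{j+1})\le\tfrac14\mathcal E(x_j)+2+\sqrt{6kS}. \tag{11}$$
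Since $\mathcal E(0)\le\sqrt{d+1}$, we have $\mathcal E(x_k)\le4\sqrt{kS}$ except with probability $ke^{-k}$. Fix such an $x_k$ and put $\nu=R(x_k)$. Then $W_2(\nu,\pi)\le\sqrt{kS}+2$.

**Obtaining a warm start.** Let $\nu'=\nu P_{S'}$ and $B=\{\mathrm d\nu'/\mathrm d\pi>e^k\}$, so that $\pi(B)\le e^{-k}$. By invariance, the set
$$A=\{z:P_{S'}(z,B)\le2e^{-k}\}$$
has $\pi(A)\ge1/2$. For $h=\operatorname{dist}(\cdot,A)$, this gives $(\mathbb E_\pi h)^2\le\mathrm{Var}_\pi h\le1$. Hence, under $\nu$ and except with probability $e^{-k}$,
$$h\le\sqrt{kS}+3+\sqrt{6kS}<\sqrt{S'}.$$
If $|z-z'|^2\le S'$, Cauchy–Schwarz applied to the Gaussian increment gives $P_{S'}(z,B)^2\le e\,P_{S'}(z',B)$. Therefore $\nu'(B)\le4e^{-k/2}$.

Conditioned on $B^c$, the law $\nu'$ has density at most $2e^k$ with respect to $\pi$. By Lemma 2, $k$ further steps bring it within total variation $e^{-k}$ of $\pi$. The total error is at most $(k+1)e^{-k}+4e^{-k/2}\le\epsilon$.

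**The calls.** Their number and variances can be read off the algorithm. Consider a recentring step, or the final stage, started at $x$. By Lemma 2, each centre $y$ used in it satisfies $T_2(k^C)$ and $\|y\|_2\le k^C(|x|+\sqrt d)$. As long as (11) holds, (10) bounds the conditional $L^2$ norm of the next $x_{j+1}$ by $k^C\sqrt d$. Concentration of the norm and a union bound give the last claim, with failure probability $Ck^4e^{-k}\le\epsilon$. ∎

## E. Proof of Lemma 9

Put $\eta=1/100$.

**Step 1: the penalty along rays.** For $z\in\partial\Omega$, let $h(u)=u^{d-1}e^{-U(uz)}$. Assumption 8 gives $(\log h)'\le(d-1)/u+N$. Hence $h(u)\ge h(1)u^{2N-1}$ for $u\le1$, and $h(u)\le h(1)e^{2N(u-1)}$ for $u\ge1$. It follows that
$$\int_1^\infty h(u)e^{-\lambda(u-1)/2}\mathrm du\le\frac{h(1)}{200N}\le\eta\int_0^1h(u)\,\mathrm du.$$
Consequently
$$\mathbb E_{\tilde q}\big[e^{V/2}\,\big|\,x/|x|\big]\le1+\eta,\qquad \mathrm{KL}(q;\tilde q)=-\log\tilde q(\Omega)\le\eta. \tag{12}$$

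Under any law $\rho\le M\tilde q$, we therefore have $\Pr(V>2\log(2M)+2u)\le e^{-u}$. We also have
$$|x|\le\sqrt N(1+V/\lambda),\qquad-\langle b,x\rangle\le N+V,\qquad|b|\le N/r. \tag{13}$$
The quantity $E=(|x+b|^2+|p|^2)^{1/2}$ is conserved during a flight. By these bounds, each fixed $L^j$ norm of $E$ is $O(\Gamma\ell)$. Moreover $E\le C\Gamma\ell$ except with probability $(\epsilon/\Gamma)^{C'}$, where $C'$ can be made as large as we like by increasing $C$.

**Step 2: invariance.** The total reflection rate is at most $3\Gamma E$, so the flight is well defined. Fix its duration, and the times and types of its reflections. The resulting map of $(x,p)$ is a bijection that preserves $e^{-U(x)-|p|^2/2}\mathrm dx\,\mathrm dp$.

The density of this reflection pattern is the product of the rates at the reflections, multiplied by $\exp(-\int(\langle p,g\rangle_++\langle p,g'\rangle_+))$. The time-reversed path, with velocities negated, has the same rates at the reflections. The ratio of the forward density to the reversed one is therefore
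$$\exp\Big(-\int\langle p,g_0\rangle\Big)=e^{V(x_{\rm start})-V(x_{\rm end})}.$$
Summing over patterns shows that $\tilde q\otimes\gamma_1$ is invariant. The radial step is a Gibbs update, so it preserves $\tilde q$ as well.

**Step 3: extra reflections are rare.** On an arc with no reflections, let $h(u)=\langle p_u,g(x_u)\rangle$ and $h_0(u)=\langle p_u,g_0(x_u)\rangle$. Add (3) at two times $u<u'$, and use $|\ddot x|\le E$. This gives
$$h(u)\le h(u')+\Gamma E(u'-u)+\frac{2\delta^2}{u'-u}. \tag{14}$$
The same inequality holds with $h_0$ on either side or on both. Taking $u'-u=\delta$, we get
$$\langle p_u,g'(x_u)\rangle_+\le h_0(u)-h_0(u-\delta)+(\Gamma E+2)\delta .$$
On an arc of length $T$, the integral of the left side is thus at most $4\Gamma E\delta+T(\Gamma E+2)\delta$. The expected number of arcs is at most $1+6\Gamma E$. Hence
$$\mathbb E[\text{number of extra reflections}\mid E]\le C\delta(1+\Gamma E)^2. \tag{15}$$

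**Step 4: a virial inequality.** Let $\bar\mu$ be the law of $(x,p)$ at the end of the flight, and let $\bar\rho$ be its first marginal. Since the duration is exponential with mean 2, the measure $2\bar\mu$ is also the expected occupation measure of the flight.

Let $\phi$ be smooth with bounded Hessian and $\nabla\phi\in\Omega$. Put $\psi=|x|^2/2-\phi$ and $\chi(u)=\mathbb E\psi(x_u)$. The initial velocity is centered and independent of the position, so $\chi'(0)=0$. Two integrations by parts against the exponential density show that $\mathbb E_{\bar\rho}\psi-\mathbb E_{\rho_0}\psi$ is four times the average of $\chi''$.

Compute $\chi''$ by applying the generator to $\langle\nabla\psi,p\rangle$. We obtain
$$\frac{\mathbb E_{\bar\rho}\psi-\mathbb E_{\rho_0}\psi}4\le\mathbb E_{\bar\mu}\Big[p^\top\nabla^2\psi\,p-\langle\nabla\psi,\nabla U\rangle-2\frac{\langle p,g\rangle_+^2}{|g|^2}\langle\nabla\psi,g\rangle\Big]+\frac\eta2, \tag{16}$$
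where the fraction is zero when $g=0$. The term $\eta/2$ accounts for the extra reflections. Each of them changes $\langle\nabla\psi,p\rangle$ by at most $2E(E+|b|+\sqrt N)$, so by (15) they contribute at most $C\delta\Gamma^6\ell^4\le\eta/2$.

By (2), $\langle\nabla\psi,g\rangle\ge0$. The reflection term in (16) may therefore be dropped.

**Step 5: testing with the optimal map.** Let $\nabla\phi$ be the Brenier map from $\bar\rho$ to $q$. Choose $\phi$ convex on $\mathbb R^d$ with $\partial\phi\subset\Omega$. Apply (16), without the reflection term, to mollifications of $\phi$. Their Hessians are nonnegative and converge almost everywhere to the Alexandrov Hessian $D^2\phi$. By Fatou's lemma, the inequality holds for $\phi$ with $\nabla^2\psi=I-D^2\phi$.

Let $\Sigma(x)=\mathbb E_{\bar\mu}[pp^\top|x]$ and $K_p=\mathbb E_{\bar\rho}\,\mathrm{KL}(\bar\mu(\cdot|x);\gamma_1)$. For positive definite matrices, $\operatorname{tr}(AB)\ge d+\log\det A+\log\det B$. Gaussians maximize entropy for given second moments, so $\mathbb E[\operatorname{tr}\Sigma-d-\log\det\Sigma]\le2K_p$. Together these give
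$$\mathbb E_{\bar\mu}\,p^\top(I-D^2\phi)p\le2K_p-\mathbb E_{\bar\rho}\log\det D^2\phi .$$

The Monge–Ampère equation $\bar\rho=q(\nabla\phi)\det D^2\phi$ holds $\bar\rho$-almost everywhere (McCann, 1997). By convexity of $U$ and (12),
$$-\log\det D^2\phi-\langle x-\nabla\phi,\nabla U\rangle\le-\log\frac{\bar\rho}{\tilde q}+V+\eta .$$

Write $K_i=\mathrm{KL}(\rho_i;\tilde q)$. The function $\psi$ is an optimal Kantorovich potential for $(\bar\rho,q)$, and a feasible one for $(\rho_0,q)$. Since $\tilde q$ satisfies $T_2(1)$, (12) gives
$$\mathbb E_{\bar\rho}\psi-\mathbb E_{\rho_0}\psi\ge-\tfrac12W_2^2(\rho_0,q)\ge-2K_0-2\eta .$$
Substituting the last three displays into (16) yields
$$\mathrm{KL}(\bar\rho;\tilde q)\le2K_p+\mathbb E_{\bar\rho}V+\tfrac12K_0+2\eta. \tag{17}$$

**Step 6: conclusion.** Let $K_r$ be the conditional relative entropy of $\bar\rho$ with respect to $\tilde q$, given $x/|x|$. The chain rule and data processing give
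$$\mathrm{KL}(\bar\rho;\tilde q)=K_1+K_r,\qquad K_1+K_r+K_p\le K_0.$$
The Donsker–Varadhan formula and (12) give $\mathbb E_{\bar\rho}V\le2K_r+2\eta$. So (17) implies
$$K_1\le2(K_0-K_1)+\tfrac12K_0+4\eta,$$
which is the claim. ∎

## F. Proof of Theorem 10

**Mixing of the ideal chain.** The uniform law on $B(0,r)$ is at most $M_0\tilde q$, where $M_0=2(\sqrt N/r)^de^{2N+1}$. Put $\epsilon'=\epsilon/10$ and $M=M_0/\epsilon'$, so that $\log M\le CN\ell$. Such density bounds are preserved by ideal rounds.

By Lemma 9, a block of $C\ell$ rounds takes any law below $M\tilde q$ to relative entropy at most $1/10$. By Pinsker's inequality, its total variation distance to $\tilde q$ is then at most $1/4$.

Suppose the current law $\rho$ is at total variation distance $a\ge\epsilon'$ from $\tilde q$. Then $\rho-\tilde q=a(\rho_+-\rho_-)$ for probability measures $\rho_\pm\le M\tilde q$. One block therefore halves the distance. After $C\ell^2$ rounds, it is at most $\epsilon'$.

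**Number of reflections.** Take $\phi=0$ in (16). By (2) and $|g|\le\Gamma$,
$$\frac{2\lambda}{\Gamma^2}\,\mathbb E_{\bar\mu}\langle p,g\rangle_+^2\le\mathbb E_{\bar\mu}\big[|p|^2-\langle b,x\rangle\big]+\tfrac18\mathbb E_{\rho_0}|x|^2+1\le CN\ell^2.$$
The last step uses $\bar\mu\le M\,\tilde q\otimes\gamma_1$ and (13). The expected number of $g$-reflections in a round is therefore $2\,\mathbb E_{\bar\mu}\langle p,g\rangle_+\le C\Gamma\ell$.

**Simulating a flight.** Abandon the attempt and restart if $E>E_*=C\Gamma\ell$. Otherwise, each evaluation of $g$ costs $O(\ell)$ queries. Put $H=\Gamma E_*$ and $\tau=H^{-1/2}$. We simulate the next reflection within a time window of length $\tau$.

Along the unreflected arc, $|h|\le H$. Divide $[0,\tau]$ into a grid of spacing $\omega\asymp H^{-2}$. By (14),
$$h(u)\le h(u')+3/\tau\qquad(\omega\le u'-u\le\tau).$$
For each $j=0,\dots,\lceil\log_2(H\tau)\rceil$, use bisection on the grid to find an upcrossing $u_j$ of the level $2^j/\tau$. Here $h$ is treated as $-\infty$ just before the window and $+\infty$ just after it. Within the window,
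$$h(u)\le\frac{2^j+3}\tau\ \text{ if }u\le u_j-2\omega,\qquad h(u)\ge\frac{2^j-3}\tau\ \text{ if }u\ge u_j+2\omega.$$

Let $\hat h(u)$ be the minimum of $H$ and the upper bounds that apply at $u$. It is a known step function with $\hat h\ge h_+$. Outside the intervals $|u-u_j|\le2\omega$, it satisfies $\hat h\le2h_++9/\tau$. Hence
$$\int_0^u\hat h\le2\int_0^uh_++C\qquad(0\le u\le\tau).$$
Thinning a Poisson process of intensity $\hat h$ therefore finds the first reflection exactly, or shows that the window contains none, with $O(1)$ expected proposals.

Each window costs $O(\ell^3)$ queries in expectation. A new window begins after time $\tau$ or after a reflection. So a flight costs $O(\Gamma\ell^4)$ expected queries.

**Simulating the radial step.** Bisection finds $\|x\|_\Omega$ to relative error $\delta$ in $O(\ell)$ queries. The radial density is then explicit. By (12), this approximation changes it by $O(\lambda\delta)$ in total variation.

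**Comparison with the ideal chain.** The implemented and ideal chains can be coupled to agree unless an extra reflection occurs, $E$ exceeds $E_*$, or two radial draws differ. By Step 1 of Appendix E and (15), the probability of this event can be made smaller than any fixed power of $\epsilon/\Gamma$.

The implemented proposal rates never exceed $H$, so the cost of an attempt has second moment polynomial in $\Gamma$ and $\ell$. The exceptional event thus contributes $O(1)$ to the expected cost.

An attempt ends within total variation $2\epsilon'$ of $\tilde q$, and $\tilde q(\Omega)\ge0.99$. So $O(1)$ attempts are needed in expectation, and the accepted point is within total variation $\epsilon$ of $q$. ∎

## G. Proofs of Theorem 11 and Proposition 12

**Near-isotropic position implies Assumption 1.** By (L2), the convex set $\{f\le\inf f+10d\}$ has mass at least $0.9$. Let $m$ be the barycenter. By (L3), every halfspace $\{\langle x-m,\theta\rangle\ge1/4\}$ with $|\theta|=1$ has mass at least $1/e-1/4>0.1$. So the set contains $B(m,1/4)\supset B(0,1/8)$. The moment condition is immediate.

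**Proof of Theorem 11.** In $\mathbb R^{d+1}$, define
$$\Omega_0=\{(x,z):f(x)\le f(0)+\beta(2+z/r)\},\qquad\pi_0\propto e^{-\beta z/r}1_{\Omega_0}.$$
The first marginal of $\pi_0$ is $\mu^*$. By Assumption 1, $\Omega_0$ contains $B(0,r)$, and $z\ge-3r$ on $\Omega_0$.

Under $\pi_0$, we have $z+3r=(r/\beta)(f(x)-f(0)+\beta+T)$, where $T$ is an independent standard exponential variable. By (L2), this nonnegative log-concave variable has mean at most $3r$. By (L3), $\mathbb Ez^2\le Cr^2$. The second-moment matrix of $\pi_0$ is therefore at most $C\sigma^2I$.

Let $R=C\sigma\sqrt d\log(e/\epsilon)$, and let $\pi$ be $\pi_0$ conditioned on $\Omega=\Omega_0\cap B(0,R)$. By (L3), this changes the law by at most $\epsilon/4$ in total variation, and at most doubles second moments. By (L1), Theorem 7 applies to $\pi$ with $\hat\sigma=C\sigma\sqrt{\log(2d)}$. One first-order query implements a separation query for $\Omega$.

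Run Algorithm 1 with accuracy $\epsilon/4$. If a centre violates the bound in Theorem 7, stop and return the origin. With exact samples from the laws $Q_u(y)$, this has probability at most $\epsilon/4$.

Each requested law $Q_u(y)$ has density proportional to
$$\exp\Big(-\frac{|w|^2}{2u}-\langle b,w\rangle\Big)1_\Omega(w),\qquad b=\frac\beta r e_{d+1}-\frac yu .$$
On $\Omega$, we have $-\langle b,w\rangle\le3\beta+R|y|/u$. After dividing lengths by $\sqrt u\ge\hat\sigma$, Assumption 8 holds with $N=\beta k^C$ and inner radius $r/\sqrt u\ge r/(k^C\sigma)$.

Answer each of the $O(k^4)$ requests using Theorem 10, with accuracy $\epsilon/(Ck^4)$. These errors add up to at most $\epsilon/4$, and the expected costs add up to the stated bound. Return the first $d$ coordinates. ∎

**Proof of Proposition 12.** Choose $a$ uniformly from $\{1,2\}^d$, and let the target be uniform on $K_a=\prod_i[-a_i,a_i]$. Outside $K_a$, the oracle returns $\pm e_i$ for the first violated constraint. Inside, it returns value and subgradient zero. So each query has at most $2d+1$ answers.

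Call a point *wide* if at least $d/8$ of its coordinates exceed 1 in absolute value. A uniform point of $K_a$ is wide with probability $1-e^{-\Omega(d)}$. A fixed wide point lies in $K_a$ with probability at most $2^{-d/8}$.

Suppose a correct algorithm makes at most $n$ queries in expectation on every instance. For large $d$, with probability at least $1/2$, it makes at most $4n$ queries and returns a wide point of $K_a$. For each fixed random seed, such runs have at most $(2d+1)^{4n}$ possible outputs. Hence $(2d+1)^{4n}2^{-d/8}\ge1/2$, and $n=\Omega(d/\log d)$. ∎
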